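\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\kl}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\qm}{q_{\max}}
\newcommand{\nrm}[1]{\left\|#1\right\|_\infty}

\title{The Log-Policy as a Shaped Reward:\\
A Short Proof of the Error Bound for Dynamic KL Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kullback-Leibler (KL) regularization makes value iteration average its
evaluation errors. For a KL coefficient that varies over iterations,
\citet{kitamura} quantified this effect with a bound that is linear in the
horizon. Their proof passes through an equivalent dual averaging algorithm and
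a recursion between entropy-regularized Bellman operators. In this paper, we
obtain the bound, with smaller constants, from a single identity: the logarithm
of the current policy is a scaled, potential-shaped reward plus a residual. We
also clarify the role of the constant $\qm$ in the bound. If $\qm$ bounds the
error-free Bellman targets, as the original proof requires, the bound holds at
every iteration. If it bounds only the noisy iterates, the bound can fail at
early iterations, and the same identity gives a sharp correction.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) algorithms apply Bellman updates inexactly, and
their performance depends on how the resulting errors propagate. With a
Kullback-Leibler (KL) penalty between consecutive policies, the errors are
summed before a norm is taken, so they can cancel \citep{azar,leverage}.
\citet{kitamura} extended this guarantee to a time-varying penalty. Their main
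theorem controls the optimality gap by a \emph{weighted} average of the errors,
and it motivates their algorithm, Geometric Value Iteration.

The existing proof follows \citet{leverage}. It rewrites the algorithm in terms
of an averaged $q$-function and computes the regularized Bellman residual of
that average. Most of the work goes into relating Bellman operators with
different regularizers and different temperatures.

In this paper, we analyze the log-policy instead. Adding up the policy updates
gives
\[
\ln\frac{\pi_{k+1}}{\pi_0}
= \text{scaled reward}+\text{potential shaping}+\text{residual}.
\]
We treat both sides as rewards, and compare the return of an optimal policy with
that of $\pi_{k+1}$. On the left, no policy earns more than $\ln|\A|$ per step,
while $\pi_{k+1}$ earns a KL divergence, which is nonnegative. On the right,
the shaping term pays both policies equally. The bound follows.

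Section~\ref{sec:background} fixes the notation and recalls the bound.
Section~\ref{sec:main} settles its boundedness hypothesis and states our
theorem. Section~\ref{sec:related} compares the argument with earlier ones, and
Section~\ref{sec:conclusion} concludes. The complete proof is in
Appendix~\ref{apdx:proof}.

\section{Background and Notations}\label{sec:background}

Fix a Markov decision process with finite state and action sets $\s$ and $\A$,
transition kernel $P$, reward $r\in\R^{\s\times\A}$ with
$\nrm{r}\le r_{\max}$, and discount $\gamma\in(0,1)$. We write
$\langle f,g\rangle(s)=\sum_a f(s,a)g(s,a)$,
$(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$, and
$\kl(\pi\|\mu)=\langle\pi,\ln(\pi/\mu)\rangle\ge0$. Scalar functions and
inequalities act component-wise, and a function of $s$ is also regarded as a
function of $(s,a)$. The return of a policy $\mu$ under an arbitrary reward
$f\in\R^{\s\times\A}$ is
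\[
(V_\mu f)(s)=\E_\mu\Big[\sum_{t\ge0}\gamma^t f(S_t,A_t)\,\Big|\,S_0=s\Big].
\]
Thus $q_\mu=r+\gamma PV_\mu r$. We let $\pi_*$ be an optimal policy and put
$q_*=q_{\pi_*}$.

\paragraph{Value Iteration with a Dynamic KL Coefficient}
Let $\lambda_j>0$, $\eta_j=1/\lambda_j$, and $Z_k=\sum_{j=0}^k\eta_j$. Starting
from the uniform policy $\pi_0$ and any $q_0$, the scheme of \citet{kitamura}
with one evaluation step is
\begin{equation}\label{eq:scheme}
\begin{cases}
\pi_{j+1}=\argmax_\pi\big(\langle\pi,q_j\rangle-\lambda_j\kl(\pi\|\pi_j)\big),\\
v_j=\langle\pi_{j+1},q_j\rangle-\lambda_j\kl(\pi_{j+1}\|\pi_j),\\
q_{j+1}=y_j+\epsilon_{j+1},\quad\text{where }y_j=r+\gamma Pv_j.
\end{cases}
\end{equation}
We call $y_j$ the \emph{target}. The errors $\epsilon_j\in\R^{\s\times\A}$ are
arbitrary.

The greedy step has a standard closed form \citep{geist}. Put
$u=\lambda_j\ln\langle\pi_j,e^{\eta_jq_j}\rangle$. Then
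$\rho=\pi_je^{\eta_j(q_j-u)}$ is a positive policy, and the objective in
Eq.~\eqref{eq:scheme} equals $u-\lambda_j\kl(\pi\|\rho)$. Hence
$\pi_{j+1}=\rho$ and $v_j=u$, so that
\begin{equation}\label{eq:step}
\ln\pi_{j+1}-\ln\pi_j=\eta_j(q_j-v_j),\qquad \nrm{v_j}\le\nrm{q_j}.
\end{equation}

Define the accumulated error and the variation of the schedule by
\[
E_k=\sum_{j=1}^k\eta_j\epsilon_j,\qquad
C_k=\eta_0+\eta_k+\sum_{j=0}^{k-1}|\eta_{j+1}-\eta_j|.
\]
The triangle inequality gives $C_k\le C_{k+1}$. In this notation, Theorem~2 of
\citet{kitamura} is the bound
\begin{equation}\label{eq:original}
\nrm{q_*-q_{\pi_{k+1}}}\le\frac{2}{(1-\gamma)Z_k}
\Big(\nrm{E_k}+C_{k+1}\,\qm+\gamma\ln|\A|\Big).
\end{equation}

\section{Error Propagation through Reward Shaping}\label{sec:main}

The meaning of $\qm$ in Eq.~\eqref{eq:original} needs care. \citet{kitamura}
introduce it as a bound on the iterates $q_j$. Their proof also uses it as a
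bound on the targets $y_j$, in the estimate
$\|\sum_j(\eta_{j+1}-\eta_j)y_j\|_\infty\le\qm\sum_j|\eta_{j+1}-\eta_j|$.

A one-state example shows that bounding the iterates alone is not enough. Take
$n$ actions, one with reward $1$ and the others with reward $-1$. Let $q_0=0$
and $\epsilon_j=-r$ for all $j\ge1$. Every $q_j$ is then zero and every $\pi_j$
is uniform, so
\begin{equation}\label{eq:example}
\nrm{q_*-q_{\pi_{k+1}}}=\frac{2\gamma(1-1/n)}{1-\gamma},\qquad
\nrm{E_k}=Z_k-\eta_0.
\end{equation}
For $n=4$, $\gamma=0.9$, $\eta_j\equiv10$, and $k=1$, the gap is $13.5$, whereas
the right side of Eq.~\eqref{eq:original} with $\qm=0$ is $10+0.9\ln4<11.3$.

The theorem below covers both meanings of $\qm$.

\begin{theorem}\label{thm:main}
Consider Eq.~\eqref{eq:scheme}, fix $k\ge0$, and set
\[
B_k=\frac{\gamma}{1-\gamma}\Big(2\nrm{E_k}+2C_k\,\qm+\ln|\A|\Big).
\]
\begin{enumerate}
\item[(a)] If $\nrm{q_0}\le\qm$ and $\nrm{y_j}\le\qm$ for $0\le j\le k$, then
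\[
Z_k\nrm{q_*-q_{\pi_{k+1}}}\le B_k.
\]
In particular, Eq.~\eqref{eq:original} holds.
\item[(b)] If instead $\nrm{q_j}\le\qm$ for $0\le j\le k$, then
\[
(Z_k-\eta_0)\nrm{q_*-q_{\pi_{k+1}}}\le B_k.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts are proved in Appendix~\ref{apdx:proof}.
\end{proof}

Part (a) is the theorem of \citet{kitamura} under the hypothesis their proof
uses. It gains a factor $\gamma$ on the first two terms and a factor $1/2$ on
the third. It includes the setting of \citet{leverage}, where
$\nrm{q_j}\le\qm$ with $\qm=r_{\max}/(1-\gamma)$, because then
$\nrm{y_j}\le r_{\max}+\gamma\qm=\qm$. The theorem holds for every realization
of the errors and coefficients, so $\lambda_j$ may be chosen from the observed
errors, as in Geometric Value Iteration.

Part (b) applies when only the iterates are bounded. For constant $\lambda$ and
$k\ge1$ it reads
\[
\nrm{q_*-q_{\pi_{k+1}}}\le\frac{\gamma}{(1-\gamma)k}
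\Big(2\Big\|\sum_{j=1}^k\epsilon_j\Big\|_\infty+4\qm+\lambda\ln|\A|\Big),
\]
which implies the constant-coefficient bound quoted as Theorem~1 by
\citet{kitamura}. For $k\ge1$, part (b) cannot be improved by any constant
factor. Indeed, in the example of Eq.~\eqref{eq:example}, the ratio of its two
sides is $(1-1/n)\big/\big(1+\frac{\ln n}{2(Z_k-\eta_0)}\big)$. This approaches
$1$ if we take $n$ large and then multiply all $\eta_j$ by a large constant.

Part (b) also gives Eq.~\eqref{eq:original} itself whenever
$\eta_0/Z_k\le\min\{1-\gamma,1/2\}$, since then
$Z_k-\eta_0\ge\max\{\gamma,1/2\}Z_k$. For $\gamma\ge1/2$ this threshold is
exact. If $\eta_0/Z_k>1-\gamma$, the same choice of a large $n$ and a rescaled
schedule yields $\gamma(1-1/n)Z_k>Z_k-\eta_0+\gamma\ln n$, and the example
violates Eq.~\eqref{eq:original}.

\section{Related Work and Discussion}\label{sec:related}

Error averaging under KL regularization was established for Dynamic Policy
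Programming by \citet{azar}, and with a linear horizon factor by
\citet{leverage}. The only earlier argument for Eq.~\eqref{eq:original} that we
know is that of \citet{kitamura}. It consists of an equivalence with dual
averaging, a lemma expressing a KL-regularized backup as a difference of two
entropy-regularized backups, a recursion for the averaged $q$-function, and a
comparison of two resolvents applied to its residual. Our proof needs no second
algorithm, averaged $q$-function, or entropy-regularized operator. Two
elementary ingredients are shared, and each takes one line below. One is the
summation by parts that produces $C_k$. The other is telescoping along a
trajectory, which underlies the lemma of \citet{kakade} that they cite.

The closest argument to ours is that of \citet[Lemma~4.3]{moulin}, who bound
the regret of an optimistic variant with a constant coefficient. They sum
$q_j-v_j$ against the occupancy measure of $\pi_*$, which is essentially our
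treatment of $\pi_*$. For the learner's side they control the movement of
successive occupancy measures with Pinsker's inequality. We instead evaluate
the \emph{same} sum under the last policy, where it is a KL divergence and can
be dropped. \citet{kozuno} also exploit telescoping, writing $v_j$ as a
difference of log-sum-exp terms in their analysis of constant KL and entropy
coefficients. Recent analyses of related mirror descent schemes include
\citet{liu}, \citet{chen}, and \citet{jia}.

Potential-based shaping and its invariance property are due to \citet{ng}. It
is also known that a policy is optimal for an entropy-regularized problem
exactly when its scaled logarithm is a shaped reward \citep{nachum,cao}. The
second step of our proof is an approximate form of this principle, proved
directly for the unregularized gap. Log-policies have been used as rewards for
algorithmic purposes as well \citep{munchausen}. Our contribution is to observe
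that the summed updates of Eq.~\eqref{eq:scheme} already have this shaped form,
with a residual from which Eq.~\eqref{eq:original} can be read off.

\section{Conclusion}\label{sec:conclusion}

The error bound for dynamic KL regularization follows from two telescoping
sums, one over iterations and one along trajectories. The argument lowers the
constants and shows which boundedness hypothesis the bound needs. Like the
original theorem, it concerns an exact greedy step and one evaluation step per
iteration.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{apdx:proof}

Write $\pi=\pi_{k+1}$, $\ell=\ln(\pi/\pi_0)$, and $w=\sum_{j=0}^k\eta_jv_j$.

\paragraph{Summing over iterations.}
Add Eq.~\eqref{eq:step} over $j=0,\dots,k$. Since
$\sum_{j=0}^k\eta_jy_j=Z_kr+\gamma Pw$, we obtain
\begin{equation}\label{eq:shaping}
\ell=Z_k\,r+(\gamma Pw-w)+\delta,
\end{equation}
where, using $q_j=y_{j-1}+\epsilon_j$ for $j\ge1$,
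\begin{equation}\label{eq:residual}
\delta=\sum_{j=0}^k\eta_j(q_j-y_j)
=E_k+\eta_0q_0+\sum_{j=0}^{k-1}(\eta_{j+1}-\eta_j)y_j-\eta_ky_k.
\end{equation}
Under the hypothesis of (a), $\nrm{\delta}\le\nrm{E_k}+C_k\qm$.

\paragraph{Summing along trajectories.}
Apply $V_{\pi_*}-V_\pi$ to Eq.~\eqref{eq:shaping}. The shaping term cancels,
because $\sum_{t\ge0}\gamma^t(\gamma w(S_{t+1})-w(S_t))=-w(S_0)$ on every
trajectory. Moreover, $V_{\pi_*}\ell\le\ln|\A|/(1-\gamma)$ since
$\ell\le\ln|\A|$, and $V_\pi\ell\ge0$ since
$\langle\pi,\ell\rangle=\kl(\pi\|\pi_0)\ge0$ in every state. Therefore
\[
Z_k(V_{\pi_*}r-V_\pi r)=(V_{\pi_*}-V_\pi)(\ell-\delta)
\le\frac{\ln|\A|+2\nrm{\delta}}{1-\gamma}.
\]
As $0\le q_*-q_\pi=\gamma P(V_{\pi_*}r-V_\pi r)$, this proves the inequality in
(a). Eq.~\eqref{eq:original} follows from $\gamma<1$ and $C_k\le C_{k+1}$.

\paragraph{Part (b).}
Eq.~\eqref{eq:shaping} remains true with $Z_k-\eta_0$ and $\delta+\eta_0r$ in
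place of $Z_k$ and $\delta$. The coefficients of the $y_j$ in the last
expression of Eq.~\eqref{eq:residual} sum to $-\eta_0$, so $\delta+\eta_0r$ is
that expression with each $y_j$ replaced by $y_j-r=\gamma Pv_j$. Since
$\nrm{v_j}\le\nrm{q_j}\le\qm$, we get
$\nrm{\delta+\eta_0r}\le\nrm{E_k}+C_k\qm$, and the preceding paragraph applies
unchanged. \qed

\end{document}
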